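# How Long Is a Piece of RoPE? Sharp Context-Length Limits without Gaussian Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Du and Peng (2026) bound the context length over which a RoPE score margin can both keep two keys in order and respond to a one-token shift. Their bound assumes that the margin's reversal probability is close to a Gaussian prediction. We remove this assumption and compute **the optimal tradeoff over all query and key vectors** in three ranges of context length. Let $B$ be the base, $h$ the number of rotary pairs, and $\nu=h/\ln B$. We take $\nu$ large and $B$ at least a large power of $\nu$. Well below length $B$, the least possible reversal probability is an explicit Gaussian tail, for every base. At large multiples of $B\nu$, where the earlier bound predicts about $1/2$, the optimum is an explicit function $\Psi$ of the required response, and it can be arbitrarily small. At length $B$ times a large power of $\nu$, every margin reverses about half of the time. The last two results hold outside an $O(1/\nu)$ fraction of bases. For these bases, **the context-length limit has order $B\nu$ when the reversal tolerance is below $\Psi$, and is larger by a power of $\nu$ when it is above $\Psi$.**

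## 1 Introduction

Rotary position embedding (RoPE; Su et al., 2024) encodes relative distance by rotating queries and keys at geometrically spaced frequencies. The rotations that separate neighboring positions can also change which of two keys a query prefers (Barbero et al., 2025; Du et al., 2026). Wu et al. (2026) made this tension quantitative. Past a certain length, a fixed score margin either reverses at more than a $\delta$ fraction of distances or has adjacent response below $\zeta$. Their theorem applies to a finite family of windows at which the margin's reversal probability is already known to be near its Gaussian prediction. It leaves open what RoPE forces on an arbitrary margin.

We address this question for heads with many frequencies. We prove that a large adjacent response forces a Gaussian component into the margin, for every base (§3.1). The remaining coefficients can offset this component, and their ability to do so depends on the window (§3.2). In short windows they supply a constant. At the scale of the earlier bound they must have mean zero, but they can imitate any mean-zero distribution within their variance budget. In still longer windows their distribution becomes symmetric. We obtain matching upper and lower bounds in each case.

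The sharp results are asymptotic, and two of the lower bounds require an arithmetic condition that most bases satisfy. We also give an explicit inequality valid at every head size. None of our bounds assumes anything about the score distribution.

## 2 Semantic Reversal, Positional Response, and Their Optimal Tradeoff

### 2.1 Background

**Margins as trigonometric sums.** A fully rotary head with $h$ coordinate pairs and base $B>1$ has frequencies
$$\omega_n=B^{-n/h}=e^{-n/\nu},\qquad 0\le n<h,\qquad \nu=h/\ln B .$$
For one query and two keys, the difference of the scores at relative distance $m$ is
$$D(m)=\operatorname{Re}\sum_n d_ne^{im\omega_n}.$$
Every $d\in\mathbb C^h$ arises in this way (Wu et al., 2026, Appendix A).

We write $\|d\|$ for the Euclidean norm and put $Y^d(m)=\sqrt2\,D(m)$. In a window of length $M\ge2$, the symbol $Y^d$ also denotes the random variable $Y^d(\mathbf m)$, with $\mathbf m$ uniform on $\{0,\dots,M-1\}$. Throughout, $G$ is a standard normal variable and $\Phi$ is its distribution function.

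### 2.2 Formal Definitions

**The two failure modes.** We use the reversal probability and normalized adjacent response of Wu et al.:
$$p_{\rm rev}(d;M)=\mathbb P[Y^d<0],\qquad g_d(m)=\frac{|D(m+1)-D(m)|}{\|d\|}.$$
The largest possible response is $R=(\sum_n|e^{i\omega_n}-1|^2)^{1/2}$. We therefore parametrize the response tolerance by
$$\zeta=rR,\qquad 0<r\le1,\qquad s=\sqrt{r^{-2}-1}.$$
A margin is *$r$-responsive* if $D(0)>0$ and $\max_{0\le m\le M-2}g_d(m)\ge rR$.

**The optimal tradeoff.** Define
$$p_*(M,r)=\min_{d\ r\text{-responsive}}p_{\rm rev}(d;M),\qquad M_*(\delta,r)=\sup\{M:p_*(M,r)\le\delta\}.$$
Then $M_*$ is the best bound for which the implication
$$M>M_*\ \Longrightarrow\ p_{\rm rev}(d;M)>\delta\quad\text{or}\quad\max_{0\le m\le M-2} g_d(m)<\zeta$$
holds for every ordered margin and every window.

## 3 A Theory without Calibration: Three Regimes of the Tradeoff

### 3.1 Score Distributions in Finite Windows

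A margin with maximal response has coefficient magnitudes proportional to $|e^{i\omega_n}-1|$. Such margins are approximately Gaussian for every base and all phases.

**Proposition 1 (Gaussian law of the most responsive margins).** *For every $\eta>0$ there is $C$ with the following property. If $B\ge e$, $\nu\ge C$, $M\ge\nu^C$, and $|u_n|=|e^{i\omega_n}-1|/R$ for all $n$, then*
$$\sup_x\big|\mathbb P[Y^u\le x]-\Phi(x)\big|\le\eta .$$

A general margin can concentrate on a few frequencies that nearly satisfy an integer relation. We measure such relations by
$$\gamma_k=\min_{v\in\mathbb Z^h,\ 0<\|v\|_1\le k}\ \frac{\operatorname{dist}(v\cdot\omega,\,2\pi\mathbb Z)}{\min\{\omega_n:v_n\ne0\}}.$$
This is a minimum over a finite set, and it does not involve the activations. Let $S^d=\sqrt2\sum_n|d_n|\cos\theta_n$, where the $\theta_n$ are independent uniform phases.

**Proposition 2 (Arbitrary margins at every head size).** *Let $d\ne0$ be supported on frequencies $\omega_n\ge w$. One may always take $w=1/B$.*

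1. *If $k\ge2$ is even and $Mw\gamma_k\ge2\pi k^k$, then, with an absolute constant $C_0$,*
$$\sup_x\big|\mathbb P[Y^d\le x]-\mathbb P[S^d\le x]\big|\le C_0k^{-1/4}.$$
*In particular, $|p_{\rm rev}(d;M)-\frac12|\le C_0k^{-1/4}$.*

2. *If $\gamma_4>0$, then $p_{\rm rev}(d;M)\ge\dfrac16-\dfrac4{Mw\gamma_4}$.*

For example, take $h=64$. If $B=500{,}000$, then $\omega_1$ has algebraic degree $64$, so every $\gamma_k$ is positive. If $B=10^6$, the relations are generated by $\omega_n=1000\,\omega_{n+32}$, so $\gamma_k>0$ for $k\le1000$.

Call the grid *$k$-regular* if $\gamma_k\ge\nu^{-k(k+3)}$. All but an $O_k(1/\nu)$ fraction of bases are $k$-regular, in the sense of Lemma A.1.

### 3.2 The Optimal Tradeoff Determines the Context Length

The middle regime is governed by
$$\Psi(r)=\inf\{\mathbb E\,\Phi(-W):\ \mathbb EW=0,\ \mathbb EW^2\le s^2\}.$$
A two-point distribution is optimal (Lemma A.2), which gives
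$$\Psi(r)=\min_{0<t<1}\left[(1-t)\,\Phi\Big(-s\sqrt{\tfrac t{1-t}}\Big)+t\,\Phi\Big(s\sqrt{\tfrac{1-t}t}\Big)\right].\tag{1}$$
For instance, $\Psi(0.1)\approx0.06$, $\Psi(0.5)\approx0.35$ and $\Psi(1)=1/2$.

**Theorem 1 (Optimal joint reliability, informal).** *Let $\nu$ and $\ln B/\ln\nu$ be large. Up to an arbitrarily small additive error, uniformly in $r$,*
$$p_*(M,r)\approx\begin{cases}\Phi\big(-s\sqrt{2\nu\ln(B/M)}\big),&\nu^C\le M\le B/C,\\[2pt] \Psi(r),&CB\nu\le M\le B\nu^{1+1/C},\\[2pt] 1/2,&M\ge B\nu^C.\end{cases}$$
*The first line holds for every base, and the other two hold for regular grids.*

The precise theorem and its consequences for $M_*$ are in Appendix A.3.

**A sharp floor below the base.** Put $x=s\sqrt{2\nu\ln(B/M)}$. Even with zero calibration error, the reversal floor of Wu et al. is at most $\Phi(-x/(1-x))$ for $x<1$, and it vanishes for $x\ge1$. Theorem 1 raises it to $\Phi(-x)$ without the calibration hypothesis, and shows that this value is attained.

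**A threshold above the base.** With moment tolerance $\varepsilon$, the earlier floor equals $1/2-O(\varepsilon)$, less the calibration error, from about $M=4\pi B\nu/\varepsilon$ onward. The unconditional value at this scale is $\Psi(r)$. Thus the calibration error can be nearly $1/2$ when $r$ is small. For regular grids, a context limit of order $B\nu$ holds when $\delta<\Psi(r)$. For every base, it fails when $\delta>\Psi(r)$.

**Some arithmetic condition is necessary.** If $B=2^j$ with $j\ge2$ dividing $h$, the grid contains $1$ and $1/2$. The margin $\cos m+\sin(m/2)$ is negative exactly when $\sin(m/2)<-1/2$. Its reversal probability therefore tends to $1/3$, and never approaches chance.

## 4 Related Work

**Theory of RoPE.** The closest work is Wu et al. (2026). We take from it the problem, the split into slow and fast bands, and the use of the Montgomery–Vaughan inequality. Du et al. (2026) study the reversal event through a normal approximation under amplitude assumptions. Men et al. (2024) and Liu (2026) relate the base to context length under other criteria. Zilberman and Rosset (2026) use Kronecker–Weyl equidistribution to study the infinite-window score law for base $10^4$. We know of no earlier determination of $p_*$.

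**Trigonometric sums.** Kozma and Oravecz (2002) bound the length of zero-free intervals. Ismailov (2023), extending work of Babenko and Yudin, bounds the long-run density of the positivity set. Neither imposes a response constraint. The central limit theorem of Salem and Zygmund (1947) requires frequency ratios bounded away from one. Non-Gaussian limits can occur when the ratios tend to one (Aistleitner et al., 2011), as they do here.

**Tools.** Proposition 1 rests on Habegger's (2018) extension of the Pila–Wilkie theorem. His application to small sums of roots of unity is the model for our count of near-relations. Our construction uses the convergence of elementary symmetric polynomials to Hermite polynomials (Rubin and Vitale, 1980).

## 5 Conclusion

We have determined the optimal tradeoff between semantic stability and positional response in three ranges of context length, without Gaussian calibration. The function $\Psi$ separates tolerances that force a limit of order $B\nu$ from those that allow polynomially longer contexts.

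The constant in Theorem 1 is not explicit, and common heads have $\nu\approx5$, so only Proposition 2 applies to them directly. We do not determine $p_*$ throughout the transitions between regimes. We also do not know whether the middle regime needs regularity. Without it, we prove the lower bound up to a factor $O(\ln^2(2/r))$.

## Appendix A Formal Statements of the Main Results

### A.1 Notation and Basic Estimates

A sequence of heads is *growing* if $\nu\to\infty$ and $\ln B/\ln\nu\to\infty$. We usually prove statements of the form "there is $C$" along sequences, since counterexamples with $C\to\infty$ would form such a sequence. Translating a window changes only the phases of the coefficients. Hence Propositions 1 and 2 apply to any block of $M$ consecutive integers.

For $\nu\ge1$ and $B\ge e$, summing geometric series gives
$$\sum_{\omega_n\le w}\omega_n\le2\nu w,\qquad\sum_{\omega_n\le w}\omega_n^2\le2\nu w^2,\qquad R\asymp\sqrt\nu.\tag{2}$$

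Let $\langle d,f\rangle=\operatorname{Re}\sum_n d_n\overline{f_n}$. Define unit vectors $u^j$ by $u^j_n=(e^{-ij\omega_n}-e^{-i(j+1)\omega_n})/R$. They satisfy
$$g_d(j)=\frac{R\,|\langle d,u^j\rangle|}{\|d\|},\qquad|u^j_n|\le\frac{\omega_n}R,\qquad Y^{u^0}(0)=\frac R{\sqrt2}.\tag{3}$$

We use the elementary bound $|\mathbb Ee^{i\mathbf m\alpha}|\le\pi/(M\operatorname{dist}(\alpha,2\pi\mathbb Z))$. We also use the following form of the inequality of Montgomery and Vaughan (1974).

> **(MV)** If finitely many frequencies $\alpha$ are $\Delta$-separated modulo $2\pi$, the Gram matrix of the variables $e^{i\mathbf m\alpha}$ is within $2\pi/(M\Delta)$ of the identity in operator norm.

Since $\omega_n-\omega_{n+1}\ge\omega_{n+1}/\nu$, it gives
$$\mathbb E(Y^f)^2\le2(1+2\pi\nu/\Gamma)\|f\|^2\qquad\text{if $f$ is supported on }\{M\omega_n\ge\Gamma\}.\tag{4}$$
For $\nu\ge1$, the set $\{0,\pm\omega_n\}$ is $1/(B\nu)$-separated. Hence, for all $d$ and $f$,
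$$|\mathbb EY^d|\le\frac{2\pi B\nu}M\|d\|,\qquad|\mathbb EY^dY^f-\langle d,f\rangle|\le\frac{2\pi B\nu}M\|d\|\|f\|.\tag{5}$$

### A.2 Regular Grids and the Threshold Function

**Lemma A.1 (Most bases are regular).** *Let $\nu_0=h/\ln B_0\ge2$. The set of $y\in[1,2]$ for which the grid with base $B_0^y$ is not $k$-regular has measure $O_k(1/\nu_0)$.*

**Lemma A.2 (The threshold function).** *The function $\Psi$ is continuous and nondecreasing on $(0,1]$, and it satisfies (1). Moreover, $0<\Psi(r)<1/2$ for $r<1$, and $\Psi(r)=O(r^2\ln(2/r))$.*

### A.3 The Precise Theorem and the Context-Length Limit

**Theorem 1 (Optimal joint reliability, precise).** *There is an absolute constant $c_0>0$ with the following property. For every $\eta>0$ there are $k$ and $C$ such that, whenever $\nu\ge C$, $B\ge\nu^C$ and $0<r\le1$:*

**(a)** *If $\nu^C\le M\le B/C$, then*
$$\big|p_*(M,r)-\Phi\big(-s\sqrt{2\nu\ln(B/M)}\big)\big|\le\eta.$$

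**(b)** *If $CB\le M\le B\nu^{1+1/C}$, then $p_*(M,r)\le\Psi(r)+\eta$.*

**(c)** *If $M\ge CB\nu$, then $p_*(M,r)\ge c_0r^2/\ln(2/r)-\eta$. If the grid is also $k$-regular, then $p_*(M,r)\ge\Psi(r)-\eta$.*

**(d)** *If $M\ge B\nu^C$ and the grid is $k$-regular, then $|p_{\rm rev}(d;M)-\frac12|\le\eta$ for every $d\neq0$.*

The exponent in (d) must grow as $\eta\to0$.

**Proposition 3 (No fixed power forces chance).** *For every $r<1$ and integer $A\ge1$ there are $\eta>0$ and $C$ such that $p_*(M,r)\le\frac12-\eta$ whenever $\nu\ge C$, $B\ge\nu^C$ and $B\le M\le B\nu^A$.*

**Corollary A.3 (Context-length limit).** *Fix $0<\delta<1/2$.*

1. *For each $r\in(0,1)$ there are $k$ and $C$ such that every $k$-regular grid with $\nu\ge C$ and $B\ge\nu^C$ satisfies*
$$\begin{aligned}B\nu/C&\le M_*(\delta,r)\le CB\nu&&\text{if }\delta<\Psi(r),\\ B\nu^{1+1/C}&\le M_*(\delta,r)\le B\nu^C&&\text{if }\delta>\Psi(r).\end{aligned}$$
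*Both lower bounds hold without regularity. So does the first upper bound when $\delta<c_0r^2/\ln(2/r)$.*

2. *Let $z=\Phi^{-1}(1-\delta)$. Along any growing sequence, let $r$ vary so that $\tau_*=z^2/(2\nu s^2)\to\infty$ and $\limsup\tau_*/\ln B<1$. Then $\ln(B/M_*)\sim\tau_*$.*

## Appendix B Proofs

### B.1 Proof of Proposition 1

We first count near-relations among the fastest frequencies, and then compute moments. The count uses the following case of Habegger (2018, Theorem 4). It applies to $\mathbb R_{\rm an}$, the structure generated by restricted analytic functions.

> **(H)** Let $Z\subseteq\mathbb R^p\times\mathbb R^l$ be closed and definable in a polynomially bounded o-minimal structure. Suppose that its projection to $\mathbb R^p$ is bounded, and that no fiber $Z_y$ contains a connected semialgebraic set of positive dimension. For every $\varepsilon>0$ there are $c,\lambda>0$ such that, for all $y$ and $T>1$, at most $cT^\varepsilon$ points of $\mathbb Z^l\cap[-T,T]^l$ lie at distance less than $T^{-\lambda}$ from $Z_y$.

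Fix $L\ge1$. A *$k$-tuple* consists of signs $\epsilon_1,\dots,\epsilon_k$ and integers $0\le n_1,\dots,n_k\le L\nu$. Its *sum* is $\sum_j\epsilon_je^{-n_j/\nu}$. It is *paired* if its entries can be matched in pairs with equal $n_j$ and opposite signs.

**Lemma B.1.** *There is $A=A(k,L)$ such that, as $\nu\to\infty$, only $O(\nu^{k/2-1/4})$ unpaired $k$-tuples have sum within $\nu^{-A}$ of $2\pi\mathbb Z$.*

*Proof. Step 1: solutions with no small subsum.* Fix $l\ge1$, a real $\xi\ne0$, and an integer $A'\ge1$. We claim that, for some $A$, only $O(\nu^{1/4})$ $l$-tuples have sum within $\nu^{-A}$ of $\xi$ and all nonempty subsums of modulus at least $2\nu^{-A'}$.

Fix the signs. Let $Z$ consist of the points $(y,b,x)\in[0,1]\times[2,3]\times\mathbb R^l$ satisfying, for all $j$ and all nonempty $I\subseteq\{1,\dots,l\}$,
$$-1\le yx_j-b\le L+1,\qquad\sum_j\epsilon_je^{b-yx_j}=\xi,\qquad\Big|\sum_{j\in I}\epsilon_je^{b-yx_j}\Big|\ge y^{A'}.$$
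This set is closed and definable in $\mathbb R_{\rm an}$, and its parameters $(y,b)$ are bounded. The fibers with $y=0$ are empty.

We need a classical fact: exponentials of algebraic functions $f_j$ with pairwise nonconstant differences are linearly independent. To see this, take a shortest relation $\sum a_je^{f_j}=0$ with nonzero algebraic functions $a_j$. Dividing by one term and differentiating gives a shorter relation, which must be trivial. So $e^{f}$ is algebraic for some nonconstant algebraic $f$. Composing with a local inverse of $f$ makes the exponential function algebraic, a contradiction.

Suppose a fiber with $y>0$ contains a semialgebraic set of positive dimension. It then contains a nonconstant analytic arc $x(t)$ with algebraic coordinates. Group the functions $0,b-yx_1(t),\dots,b-yx_l(t)$ into classes modulo constants. Some class does not contain $0$. By linear independence its subsum vanishes, contrary to the definition of $Z$. Thus (H) applies, and we use it with $\varepsilon=1/4$.

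Given a tuple as in the claim, set $y=1/\nu$, $b=\lceil2\nu\rceil/\nu$ and $x_j=n_j+\lceil2\nu\rceil$. Moving $x_1$ by $O(\nu^{1-A})$ makes the sum exactly $\xi$ and changes each subsum by at most $\nu^{-A}$. If $A\ge A'$, the new point lies in the fiber. The claim follows with $T=(L+3)\nu$ and $A=\max(A',\lambda+2)$.

*Step 2: induction on $k$.* For $k\le2$, every unpaired sum is at distance at least $e^{-L}/\nu$ from $2\pi\mathbb Z$. So $A=2$ works.

Let $k\ge3$, and let the integer $A'$ exceed the exponents for all shorter lengths by at least one. The relevant multiple $\xi$ of $2\pi$ has $O(1)$ possible values. If $\xi\ne0$, apply Step 1. If $\xi=0$, fix an entry with smallest $n_j$, which can be done in $O(\nu)$ ways. Divide by $e^{-n_j/\nu}\ge e^{-L}$, and apply Step 1 to the other $k-1$ entries with target $-\epsilon_j$.

For large $A$, all but $O(\nu^{5/4})$ of the tuples under consideration therefore have a nonempty proper subsum of modulus below $2\nu^{-A'}$. The exceptions are acceptable because $5/4\le k/2-1/4$.

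Every remaining tuple splits into two shorter tuples with sums within $3\nu^{-A'}$ of $2\pi\mathbb Z$. At least one of the two is unpaired, say of length $l$. By induction it has $O(\nu^{l/2-1/4})$ choices. The other, paired or not, has $O(\nu^{(k-l)/2})$ choices. Multiplying completes the induction. ∎

*Proof of Proposition 1.* Take a sequence with $\nu\to\infty$ and $\ln M/\ln\nu\to\infty$. Fix $L$, and let $u'$ be the restriction of $u$ to $n\le L\nu$. By (2), $\sigma^2:=\|u'\|^2=1-O(e^{-2L})$.

The omitted frequencies with $M\omega_n<\nu$ contribute $O(\nu^2/M)$ pointwise, by (2). The other omitted frequencies contribute mean square $O(e^{-2L})$, by (4).

Expand $\mathbb E(Y^{u'})^k$ over $k$-tuples. Each coefficient is $O(\nu^{-k/2})$, and the terms fall into three groups.

- Paired tuples occur only for even $k$. They contribute $(k-1)!!\,\sigma^k+O(1/\nu)$, because only $O(\nu^{k/2-1})$ of them admit more than one pairing.
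- The tuples counted in Lemma B.1 contribute $O(\nu^{-1/4})$.
- All other tuples contribute $O(\nu^{k/2+A}/M)=o(1)$.

By the method of moments, $Y^{u'}/\sigma\to G$ in distribution. Letting $L\to\infty$ gives $Y^u\to G$. The distribution functions converge uniformly because $\Phi$ is continuous. ∎

### B.2 Proof of Proposition 2

Normalize $\|d\|=1$, and write $Y=Y^d$ and $S=S^d$. The variable $S$ is symmetric and has no atoms. Since $\mathbb E(\sqrt2\cos\theta)^{2j}=(2j-1)!!/j!$, the even moments of $S$ are at most those of $G$.

Let $P$ be a real polynomial of degree at most $k/2$. Then $P(Y)$ is a trigonometric sum with frequencies $v\cdot\omega$, where $\|v\|_1\le k/2$ and $v$ is supported on the support of $d$. These frequencies are $w\gamma_k$-separated. By Parseval's identity on the torus, the coefficient vector has norm $\|P(S)\|_2$. For two such polynomials, (MV) gives
$$|\mathbb EP_1(Y)P_2(Y)-\mathbb EP_1(S)P_2(S)|\le\frac{2\pi}{Mw\gamma_k}\|P_1(S)\|_2\|P_2(S)\|_2.\tag{6}$$

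*Part 1.* We have $\|S\|_k\le\sqrt k$. By (6), the moments of $Y$ and $S$ up to order $k$ differ by at most $k^{-k/2}$. Their characteristic functions therefore satisfy, by Taylor's theorem,
$$|\varphi_Y(t)-\varphi_S(t)|\le k^{-k/2}(e^{|t|}-1)+3(et^2/k)^{k/2}.$$

The Bessel function $J_0$ satisfies $|J_0(\sqrt2x)|\le(1+cx^2)^{-1/4}$ for an absolute $c>0$. This follows from its expansion at zero, the bound $|J_0|<1$ elsewhere, and its decay $O(|x|^{-1/2})$. Hence
$$|\varphi_S(t)|\le\prod_n(1+c|d_n|^2t^2)^{-1/4}\le(1+ct^2)^{-1/4}.$$

Esseen's smoothing and concentration inequalities (Petrov, 1975, Chapters III and V) bound the supremum distance between the distribution functions by an absolute multiple of
$$\int_{-T}^T\left(\frac{|\varphi_Y(t)-\varphi_S(t)|}{|t|}+\frac{|\varphi_S(t)|}T\right)dt$$
for every $T>0$. With $T=\sqrt k/3$, this is $O(k^{-1/4})$. Taking left limits at $0$ gives the bound on $p_{\rm rev}$.

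*Part 2.* Let $Q(x)=-\frac14(x^2-x)(2x^2+x-3)$. The factorizations
$$Q(x)=-\tfrac14x(x-1)^2(2x+3),\qquad1-Q(x)=\tfrac14(x+1)^2(2x^2-5x+4)$$
show that $Q(x)\le\mathbf 1_{x<0}$.

For $X=S/\sqrt3$ we have $\mathbb EX^2=1/3$ and $\mathbb EX^4\le1/3$. Thus $\mathbb EQ(X)\ge1/6$. The two quadratic factors of $Q$ have squared norms at most $2/3$ and $20/3$. By (6) with $k=4$,
$$p_{\rm rev}\ge\mathbb EQ(Y/\sqrt3)\ge\frac16-\frac{\sqrt{40}}{12}\cdot\frac{2\pi}{Mw\gamma_4}\ge\frac16-\frac4{Mw\gamma_4}.\qquad∎$$

### B.3 Proof of Lemma A.1

Put $\gamma=(\nu_0/2)^{-k(k+3)}$. If $B_0^y$ is not $k$-regular, then $|E(y)|<\gamma$ for a function
$$E(y)=\frac{v\cdot\omega-2\pi\ell}{\min\{\omega_n:v_n\neq0\}}=\sum_{a=0}^jc_ae^{ay/\nu_0},$$
where $0<\|v\|_1\le k$, $|\ell|\le k$ and $c_j\ne0$. At most $k+1$ coefficients are nonzero, and they lie in a finite set depending only on $k$. Hence $|c_j|\ge b_k>0$, and there are $O_k((j+1)^k)$ such functions for each $j$.

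Let $\mu=j/\nu_0$. Apply $\partial_y-a/\nu_0$ once for each $a<j$ with $c_a\neq0$. Only the leading term survives, and its modulus on $[1,2]$ is at least $b_ke^\mu\nu_0^{-k}$. Therefore
$$\max_{0\le l\le k}|E^{(l)}(y)|\ge\Lambda:=b_ke^\mu\big(\nu_0(1+\mu)\big)^{-k}.$$

Set $\Theta=(\Lambda/\gamma)^{1/k}$. We claim that $\{y\in[1,2]:|E(y)|<\gamma\}$ has measure at most $2k(k+1)/\Theta$. This is trivial if $\Theta\le1$. Otherwise, each point of the set satisfies
$$|E^{(l)}(y)|<\gamma\Theta^l,\qquad|E^{(l+1)}(y)|\ge\gamma\Theta^{l+1}$$
for some $l<k$. By Rolle's theorem, a nonzero real exponential sum with at most $k+1$ terms has at most $k$ zeros. So $E^{(l)}$ has at most $k+1$ intervals of monotonicity. On each of them, the two inequalities hold on a set of measure at most $2/\Theta$. This proves the claim.

Summing over all $E$ bounds the exceptional measure by
$$O_k\Big(\gamma^{1/k}\nu_0\sum_{j\ge0}(j+1)^k(1+j/\nu_0)e^{-j/(k\nu_0)}\Big)=O_k(\gamma^{1/k}\nu_0^{k+2})=O_k(1/\nu_0).\qquad∎$$

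### B.4 Proof of Lemma A.2

For $t\ge\mu^2$, let $V(\mu,t)$ be the infimum of $\mathbb E\Phi(-W)$ subject to $\mathbb EW=\mu$ and $\mathbb EW^2\le t$. Tightness, uniform integrability and Fatou's lemma show that it is attained, so it is positive. Mixing distributions shows that $V$ is convex. Hence $\Psi(r)=V(0,s^2)$ is continuous for $s>0$. Continuity at $s=0$ follows from $|\Psi-\frac12|\le s$. Monotonicity is immediate.

For $s>0$, take a supporting plane $V(\mu,t)\ge\Psi+a\mu-b(t-s^2)$. Here $b\ge0$ because $V$ is nonincreasing in $t$. Testing with point masses gives
$$f(x):=\Phi(-x)-\Psi-ax+b(x^2-s^2)\ge0.$$
If $b=0$, this forces $a=0$ and then $\Psi\le0$. So $b>0$.

An optimizer satisfies $\mathbb Ef(W)=b(\mathbb EW^2-s^2)\le0$. It therefore has variance $s^2$ and is supported on zeros of $f$, each of which is at least double. Since $f'''(x)=(1-x^2)\Phi'(x)$ has only two simple zeros, $f$ has at most five zeros counted with multiplicity. Thus $W$ has two atoms, which gives (1).

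Taking $t$ small in (1) shows that $\Psi(r)<1/2$. For $r\le1/2$, the choice $t/(1-t)=4s^{-2}\ln(2/r)$ gives $\Psi(r)\le r^2/4+t=O(r^2\ln(2/r))$. ∎

### B.5 Proof of Theorem 1(a)

Let $\tau=\max\{\ln(B/M),0\}$, and let $\kappa$ count the frequencies with $M\omega_n<1$. Then $\nu\tau-1\le\kappa\le\nu\tau$. Fix $\varepsilon>0$, and assume that Proposition 1 holds with error $\varepsilon$.

*Lower bound.* By (3), an $r$-responsive margin can be rescaled to $d=u+f$, where $u=\pm u^j$, $\langle f,u\rangle=0$ and $\|f\|\le s$.

The $\kappa$ slow frequencies contribute at most $s\sqrt{2\nu\tau}$ to $|Y^f|$. By (4), the other frequencies contribute mean square at most $16\nu s^2$. Chebyshev's inequality and Proposition 1 give
$$p_*(M,r)\ge\Phi\Big(-s\sqrt{2\nu}\,\big(\sqrt\tau+\sqrt{8/\varepsilon}\big)\Big)-2\varepsilon.\tag{7}$$
This holds for all $M\ge\nu^C$, including $M>B$.

*Upper bound.* Let $\tau$ be large. Put $f_n=s\kappa^{-1/2}e^{-i\omega_n/2}$ on the slow frequencies, and $f_n=0$ elsewhere. By (2) and $\cos x\ge1-x^2/2$, every $m$ in the window satisfies
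$$Y^f(m)=s\sqrt{2/\kappa}\sum_{M\omega_n<1}\cos\big((m-\tfrac12)\omega_n\big)\ge s\sqrt{2/\kappa}\,(\kappa-\nu)\ge0.$$
Since $Y^f(0)=Y^f(1)$, we have $\langle f,u^0\rangle=0$. So $u^0+f$ is $r$-responsive by (3), and
$$p_*(M,r)\le\Phi\big(-s\sqrt{2\kappa}\,(1-\nu/\kappa)\big)+\varepsilon.$$

Both arguments of $\Phi$ equal $-s\sqrt{2\nu\tau}$ times a factor that tends to $1$ as $\tau\to\infty$, uniformly in $s$ and $\nu$. Also, $|\Phi(-ax)-\Phi(-x)|\le|\ln a|$ for all $x$ and all $a>0$. Taking $\varepsilon=\eta/3$ and $C$ large proves (a). ∎

### B.6 Proof of Theorem 1(b)

We add a few slow frequencies to $u^0$, and choose them to imitate the optimal $W$.

**Lemma B.2.** *Fix $r<1$ and a growing sequence with $M\ge B$. Suppose that $f$ has $O(1)$ nonzero entries, all at frequencies $O(1/B)$, and that $\limsup\|f\|<s$. Then*
$$p_*(M,r)\le\mathbb E\Phi(-Y^f)+o(1).$$

*Proof.* Let $d=u^0+f$. By (3), $\langle f,u^0\rangle\to0$ and $D(0)=R/2+O(1)$. Thus $d$ is eventually $r$-responsive.

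Divide the window into blocks of length $\lceil\sqrt B\rceil$, discarding an $o(1)$ fraction at the end. On each block, $Y^f$ varies by $o(1)$. By Proposition 1, the distribution function of $Y^{u^0}$ on each block is uniformly within $o(1)$ of $\Phi$. Averaging over the blocks proves the lemma. ∎

The function $p_*$ is nondecreasing in $r$, and the bounds in (b) and (c) extend continuously to $[0,1]$ with value $0$ at $r=0$. It therefore suffices to prove both parts for fixed $r$.

For $r=1$, part (b) follows from Proposition 1 with $d=u^0$. Now fix $r<1$, $\varepsilon>0$, and a growing sequence with $M/B\to\infty$ and $M\le B\nu^{1+o(1)}$.

*Step 1: a polynomial in independent phases.* Shrink an optimizer slightly to get a mean-zero $W$ with $\mathbb EW^2<s^2$ and $\mathbb E\Phi(-W)<\Psi(r)+\varepsilon$. Represent its distribution as that of a function of $G$, and truncate the Hermite expansion. Both strict inequalities are preserved, so we may assume
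$$W=\sum_{j=1}^Jc_j\frac{H_j(G)}{\sqrt{j!}},\qquad\sum_jc_j^2<s^2.$$

Let $E_j$ be the $j$th elementary symmetric polynomial in the $N$ variables $\sqrt{2/N}\cos\theta_a$. As $N\to\infty$, the power sums of these variables converge jointly in distribution to $G,1,0,0,\dots$. By Newton's identities, the $E_j$ converge jointly to the Taylor coefficients $H_j(G)/j!$ of $e^{tG-t^2/2}$. The $E_j$ are orthogonal, and $\mathbb EE_j^2=\binom NjN^{-j}\le1/j!$.

For a fixed large $N$, the function $F=\sum_jc_j\sqrt{j!}\,E_j$ thus satisfies
$$\mathbb EF^2<s^2,\qquad\mathbb E\Phi(-F)<\Psi(r)+\varepsilon.$$
It is multilinear in the cosines and has no constant term. Hence
$$F(\theta)=\sqrt2\sum_{v\in\mathcal V}a_v\cos(v\cdot\theta),\qquad\sum_va_v^2<s^2,$$
where $\mathcal V$ consists of the nonzero vectors in $\{-1,0,1\}^N$ whose last nonzero entry is $1$. No two of these vectors are proportional. Put $K=|\mathcal V|$.

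*Step 2: placing its frequencies on the grid.* Let $\alpha=(\pi,\pi^2,\dots,\pi^N)$. Its entries are rationally independent, and $v\cdot\alpha\ge\pi$ for $v\in\mathcal V$. Choose $\beta\in\mathbb R^N$ so that the numbers $b_v=(v\cdot\beta)/(v\cdot\alpha)$ are nonzero and distinct. This excludes only finitely many hyperplanes. Near $t=0$, define
$$\chi(t)=\big(\ln(v\cdot(\alpha+t\beta))\big)_{v\in\mathcal V}\in\mathbb R^K.$$

For $1\le l\le K$, the vectors $\chi^{(l)}(0)=(-1)^{l-1}(l-1)!\,(b_v^l)_v$ form a basis, by the Vandermonde determinant. So there are $t_0,c_1>0$ such that each $z\in\mathbb R^K$ has an $l\le K$ with $|z\cdot\chi^{(l)}(t)|\ge c_1\|z\|$ throughout $[0,t_0]$.

Van der Corput's lemma (Stein, 1993, Chapter VIII) states that $|\int e^{i\phi}|=O_l(\lambda^{-1/l})$ on any interval where $|\phi^{(l)}|\ge\lambda$, for $l\ge2$. For $l=1$, we integrate by parts and use $|z\cdot\chi''|=O(\|z\|)$. It follows that
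$$\Big|\int_0^\tau e^{2\pi i\nu z\cdot\chi(t)}\,dt\Big|=O(\nu^{-1/K})$$
uniformly for $z\in\mathbb Z^K\setminus\{0\}$ and $0<\tau\le t_0$.

Take $\tau=\nu^{-1/(2K(K+1))}$. Let $\psi$ be the $\mathbb Z^K$-periodization of $\prod_v\tau^{-1}(1-|y_v|/\tau)_+$. Its Fourier coefficients are nonnegative and sum to $\tau^{-K}$, and its mean is $1$. For large $\nu$,
$$\int_0^\tau\psi(\nu\chi(t))\,dt\ge\tau-O(\tau^{-K}\nu^{-1/K})>0.$$
Hence there are $x=\alpha+t\beta$ with $0\le t\le\tau$ and integers $j_v$ such that $|\nu\ln(v\cdot x)-j_v|\le\tau$ for all $v$. Since $x\to\alpha$, the $j_v$ are eventually distinct and lie in $[1,h]$. Moreover,
$$\omega_{h-j_v}=\frac{e^{j_v/\nu}}B=\frac{v\cdot x}B+O\Big(\frac\tau{B\nu}\Big).$$

*Step 3: the distribution in the window.* Set $f_{h-j_v}=a_v$, with all other entries zero. Uniformly in the window,
$$Y^f(m)=F(mx/B)+O\big(M\tau/(B\nu)\big)=F(mx/B)+o(1).$$
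For each fixed nonzero $z\in\mathbb Z^N$, we have $z\cdot x\to z\cdot\alpha\ne0$. Hence $\mathbb Ee^{i\mathbf mz\cdot x/B}=O(B/M)\to0$. By Weyl's criterion, $\mathbf mx/B$ becomes uniform on the torus. Lemma B.2 now gives $\limsup p_*(M,r)\le\Psi(r)+\varepsilon$. ∎

### B.7 Proof of Theorem 1(c) and (d)

Choose an even $k$ with $C_0k^{-1/4}\le\eta/2$, and put $A=k(k+3)$. Part (d) follows from Proposition 2, because $M\gamma_k/B\ge\nu^{C-A}\ge2\pi k^k$ for large $C$.

For (c), fix $r$ and a growing sequence with $M/(B\nu)\to\infty$. Let $d$ be $r$-responsive with $\|d\|=1$, and write $p=p_{\rm rev}(d;M)$. By (3), some $u=\pm u^j$ has $\langle d,u\rangle\ge r$.

*Every base.* By (5), $\mathbb EY^d\to0$ and $\mathbb E(Y^d)^2\to1$. Cauchy–Schwarz gives
$$\mathbb E|Y^d|=\mathbb EY^d+2\,\mathbb E\big[|Y^d|\mathbf 1_{Y^d<0}\big]\le2\sqrt p+o(1).$$
By Proposition 1 and (5), $Y^u$ converges in distribution to $G$, with convergence of second moments. Splitting at $|Y^u|=t$ gives
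$$r\le\mathbb EY^dY^u+o(1)\le2t\sqrt p+\big(\mathbb EG^2\mathbf 1_{|G|>t}\big)^{1/2}+o(1).$$
If $t$ is a large absolute multiple of $\sqrt{\ln(2/r)}$, the tail term is at most $r/2$. Then $p\ge r^2/(16t^2)-o(1)$, as required.

*Regular grids.* We first separate the margin into two nearly independent parts. Put $\Lambda=\nu^{A+3}$ and $I=\lfloor\ln B/\ln\Lambda\rfloor-1$, so that $I\to\infty$. Among the bands $[\Lambda^{-a-1},\Lambda^{-a})$ with $1\le a\le I$, one carries at most $1/I$ of the squared norm of $d$. Write this band as $[w/\Lambda,w)$. By (5), its contribution to $Y^d$ tends to zero in mean square.

Let $d^+$ and $d^-$ be the parts of $d$ above and below this band. Let $d^\circ$ consist of the entries of $d^+$ with modulus at most $\nu^{-1/4}$. The other entries of $d^+$ have moduli summing to at most $\nu^{1/4}$. By (2) and (3),
$$r\le\langle d,u\rangle\le\|d^\circ\|+\frac{\nu^{1/4}+\sqrt{2\nu}\,w}R=\|d^\circ\|+o(1).\tag{8}$$

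Divide the window into blocks of length $\ell=\lceil\nu^{A+1}/w\rceil$. Since $\ell\le B=o(M)$, the incomplete last block is negligible. By (2), $Y^{d^-}$ varies on each block by
$$O(\ell\sqrt\nu\,w/\Lambda)=O(\nu^{-3/2}).$$
Regularity gives $\ell w\gamma_k\ge\nu$, so Proposition 2 applies to $d^+$ on each block. Averaging over blocks gives, for every fixed $t>0$,
$$p\ge\mathbb P[S^{d^+}+Y^{d^-}<-t]-\eta/2-o(1),\tag{9}$$
where the phases of $S^{d^+}$ are independent of $\mathbf m$.

Pass to a subsequence on which $p$ tends to its lower limit and $\|d^\circ\|\to r'$. By (8), $r'\ge r$. Lindeberg's theorem gives $S^{d^\circ}\to r'G$ in distribution.

The remainder $S^{d^+-d^\circ}+Y^{d^-}$ is independent of $S^{d^\circ}$. By (5), it has mean $o(1)$ and second moment at most $1-r'^2+o(1)$. Along a further subsequence it converges in distribution to some $W$ with $\mathbb EW=0$ and $\mathbb EW^2\le1-r'^2$.

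Taking limits in (9), and then letting $t\to0$, yields
$$\liminf p\ge\mathbb E\Phi(-W/r')-\eta/2\ge\Psi(r)-\eta/2.$$
The last step uses $\mathbb E(W/r')^2\le r'^{-2}-1\le s^2$. ∎

### B.8 Proof of Proposition 3

We construct a near-relation of odd length and turn it into a sign bias. If the proposition fails, there is a growing sequence with $B\le M\le B\nu^A$ and $\liminf p_*(M,r)\ge1/2$.

Let $q=e^{1/\nu}$. We build integer polynomials $P_l$ with $P_l(1)=\pm1$ and $|P_l(q)|\le(q-1)^l$, starting from $P_0=1$. Given $P_l$, change its sign if necessary so that $y=P_l(q)/(q-1)^l\in[0,1]$. The power $q^j$ nearest to $1+y$ satisfies $|q^j-1-y|\le q-1$, and $0\le j\le\nu$ for large $\nu$. Put
$$P_{l+1}(X)=P_l(X)-(X-1)^l(X^j-1).$$
Both properties pass to $P_{l+1}$. Also, $P_l$ has degree at most $\nu+l$, and the moduli of its coefficients sum to less than $2^{l+1}$.

Recall that $\omega_{h-1-j}=q^{j+1}/B$. The nonzero coefficients of $P_{A+1}$ therefore give a vector $v\in\mathbb Z^N$ and distinct grid frequencies $\omega'_1,\dots,\omega'_N=O(1/B)$ such that
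$$\|v\|_1\text{ is odd},\qquad\|v\|_1<2^{A+2},\qquad M|v\cdot\omega'|=O(1/\nu).$$
Pass to a subsequence on which $N$ and $v$ are fixed.

Define $F(\theta)=\Phi(-a\sqrt2\sum_{j=1}^N\cos\theta_j)-\frac12$. Every odd Taylor coefficient of $\Phi$ is nonzero. The Fourier coefficient of $(\sum_j\cos\theta_j)^l$ at $v$ vanishes for $l<\|v\|_1$ and is positive for $l=\|v\|_1$. So we can fix a small $a>0$ with $a\sqrt N<s$ and $\widehat F(v)\ne0$.

With normalized measure on the torus,
$$\int e^{-iv\cdot\phi}\,\mathbb EF(\phi+\mathbf m\omega')\,d\phi=\widehat F(v)\,\mathbb Ee^{i\mathbf mv\cdot\omega'}=\widehat F(v)(1+o(1)).$$
Hence some $\phi$ has $|\mathbb EF(\phi+\mathbf m\omega')|\ge|\widehat F(v)|/2$. Adding $\pi$ to every $\phi_j$ reverses the sign, so we may take the expectation to be negative. Lemma B.2, with coefficients $ae^{i\phi_j}$, gives
$$p_*(M,r)\le\tfrac12-\tfrac12|\widehat F(v)|+o(1),$$
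a contradiction. ∎

### B.9 Proof of Corollary A.3

*Part 1.* The upper bounds follow from Theorem 1(c) and (d). The second lower bound follows from (b), after increasing $C$. It remains to prove $M_*\ge B\nu/C$.

Choose $F(t)=\sqrt2\sum_{j=1}^Ka_j\cos jt$ so that $\Phi(-F)$ has mean below $\delta/2$ on the circle. A large multiple of one minus a Fejér kernel of high order has this property. Choose $J$ with $\sum_ja_j^2/J<s^2$.

Define $f$ by placing $a_j/J$ on each of the $J$ smallest grid frequencies exceeding $j/B$. Along a growing sequence these groups are eventually disjoint, and the $j$th lies within $O(1/(B\nu))$ of $j/B$. For $M=\lfloor cB\nu\rfloor$ with a small fixed $c>0$, we have $|Y^f(m)-F(m/B)|\le\delta/4$ throughout the window. Since $\mathbf m/B$ becomes uniform modulo $2\pi$, Lemma B.2 gives $p_*(M,r)\le3\delta/4+o(1)$.

*Part 2.* Fix a small $t>0$. The window $M=\lfloor Be^{-(1+t)\tau_*}\rfloor$ eventually lies in the range of Theorem 1(a). There $p_*\to\Phi(-z\sqrt{1+t})<\delta$.

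For the other direction, note that $s\sqrt{2\nu}=z/\sqrt{\tau_*}\to0$. Uniformly over $M\ge Be^{-(1-t)\tau_*}$, inequality (7) gives
$$p_*(M,r)\ge\Phi(-z\sqrt{1-t})-2\varepsilon-o(1),$$
which exceeds $\delta$ for small $\varepsilon$. Letting $t\to0$ proves $\ln(B/M_*)\sim\tau_*$. ∎
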